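# Generic Identification without Exclusion Restrictions in Separable Many-to-one Two-sided Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether one stable matching between a continuum of students and $C\ge2$ colleges reveals the preferences of both sides when every covariate may enter every utility function. Utilities are nontransferable and additive in two groups of covariates and in exogenous shocks with an unknown joint density. The first group moves the $2C$ utility indices with full rank, and the second has a non-lattice effect on each college's utility. Under a testable rank condition, the utility functions and the density are nonparametrically identified up to location and scale, provided that either the indices have large support or the density is known to lie in an analytic class. In the latter case the support can be arbitrarily small. The rank condition holds for generic densities once the effect of the second group takes seven distinct values. For analytic parametric families of shocks, such as the probit, two discrete covariates with enough values give generic global identification.

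## 1 Introduction

When a group of students is rarely seen at a college, either the college does not want them or they do not want the college. The two explanations call for different policies. The same ambiguity arises in school admissions, in entry-level labor markets, and wherever both sides choose and prices do not clear the market. Often the researcher sees only who matches with whom.

He, Sinha, and Sun (2024), henceforth HSS, resolve the ambiguity with excluded variables. For each of $C$ colleges, one variable shifts only students' utility for that college, and another shifts only that college's utility for students. Agarwal and Somaini (2025) also use two sets of shifters and show that both are necessary in their model. Such variables are hard to find. Distance can affect admission as well as demand, and test scores can affect demand as well as admission. With fewer than $2C$ excluded variables, HSS restrict how preferences vary across colleges.

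This paper shows that both sides can be identified with no excluded variables. We keep the additive model of HSS and delete its exclusion restrictions. There are two groups of covariates, $x$ and $z$, and each enters all $2C$ utility functions nonparametrically. The shocks may be correlated across colleges and across the two sides.

The difficulty is that $C$ match probabilities depend on $2C$ unknown indices through an unknown distribution, so they cannot be inverted. Our starting point is the identity

$$
\frac{\partial\,\mathbb P(\text{matched with }c)}{\partial(\text{student's utility for }d)}=\frac{\partial\,\mathbb P(\text{matched with }d)}{\partial(\text{student's utility for }c)} .
$$

It survives selective admission, and it has no counterpart for colleges' utilities. We can therefore search for the directions in $x$ along which observed match probabilities respond symmetrically. By separability, the same directions must work for every $z$. This gives a linear system whose solution tells us which combinations of covariates act as demand shifters.

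We obtain three main results.

1. **Nonparametric identification (Theorem 3.7).** Suppose that $x$ moves the $2C$ indices with full rank, that $z$ has a non-lattice effect on every college's utility, and that the linear system has the largest possible rank. Then all utility functions and the joint shock density are identified up to location and scale, under either large support or analyticity of the density.
2. **The rank condition is generic (Proposition 3.4).** Seven distinct values of the effect of $z$ suffice for a generic density, whatever the number of colleges. For every analytic density, $4C-1$ generic values suffice.
3. **Discrete covariates (Theorem 3.8).** The first result needs $2C$ continuous covariates, as many as the shifters in HSS. If the density belongs to an analytic parametric family, two categorical covariates with enough values give generic global identification.

The exclusion restrictions used in applications thus become hypotheses that the data can reject.

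**Related Literature.** Table 1 lists the closest results for matching without transfers.

*Table 1: Identification from Data on Who Matches with Whom*

| | Preferences | Excluded variables | Identified |
|---|---|---|---|
| Dagsvik (2000), Menzel (2015) | Heterogeneous, one-to-one | None | Joint surplus |
| Diamond and Agarwal (2017) | Homogeneous | None | Both sides |
| HSS | Heterogeneous, separable | $2C$ | Both sides |
| Agarwal and Somaini (2025) | Heterogeneous | Two sets | Preferences and choice sets |
| This paper | Heterogeneous, separable | None | Both sides, generically |

Our conditions and those of HSS are not nested. Given their exclusions, they identify derivatives of the utility functions without large support or analyticity. Our result is also compatible with the necessity result of Agarwal and Somaini, whose model does not impose separability between two groups of non-excluded covariates. Without that separability, identification fails here as well (Section 4).

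Symmetry of choice probabilities is classical (McFadden, 1981). Allen and Rehbeck (2019) use it for identification with good-specific regressors. Allen (2024) shows that the underlying gradient formula holds with latent choice sets that do not respond to covariates, and that bounded support obstructs their identification. Abaluck and Adams-Prassl (2021) recover consideration probabilities from asymmetric responses to alternative-specific attributes. In these papers the researcher knows which variable belongs to which alternative. We use symmetry to find the variables.

Lee and Lewbel (2013) replace exclusions by a rank condition in competing risks models. Berry and Haile (2024) let all consumer attributes enter all indices of a separable demand system. Their system is invertible, with one index per product, while ours has two. With one college, our model is a nonparametric version of Poirier's (1980) partial observability model. Finally, we borrow three devices: recovering a density from a mixed derivative (Lee and Salanié, 2018), replacing large support by analyticity (e.g., Fox, Kim, Ryan, and Bajari, 2012), and counting dimensions of analytic sets (Sontag, 2002).

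Section 2 sets up the model, Section 3 gives the identification results, Section 4 examines the assumptions, and Section 5 concludes. Proofs are in the Appendix.

## 2 Model

There is one market, with a continuum of students and colleges $c\in\mathbf C=\{1,\dots,C\}$, where $C\ge2$. Colleges have capacities, acceptability thresholds, and responsive preferences. Student $i$ has observed covariates $(x_i,z_i)$ and an outside option worth zero. Let $u_{ic}$ be her utility from college $c$, and let $v_{ci}$ be the college's utility from her.

**Assumption 2.1.** *For every $c\in\mathbf C$,*

$$
u_{ic}=r^c(x_i)+u^c(z_i)+\epsilon_{ic},\qquad v_{ci}=s^c(x_i)+v^c(z_i)+\eta_{ci}. \tag{1}
$$

*The vector $(\epsilon_i,\eta_i)$ is independent of $(x_i,z_i)$, which ranges over a product set $\mathcal X\times\mathcal Z$.*

The utility specification of HSS is the special case $x=(y,w)\in\mathbb R^{2C}$ in which $r^c$ is known to depend only on $y_c$ and $s^c(x)=w_c$.

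Stack the functions as $P(x)=(r(x),s(x))$ and $Q(z)=(u(z),v(z))$, both in $\mathbb R^{2C}$. Fix $z_0\in\mathcal Z$ and set $Q(z_0)=0$ without loss of generality. We write a point of $\mathbb R^{2C}$ as $p=(\tau,\iota)$, where $\tau$ holds the students' indices and $\iota$ the colleges'.

### 2.1 Stable Matching and Match Probabilities

The observed matching is assumed stable. It is then described by cutoffs $\delta=(\delta_c)_c$ (Azevedo and Leshno, 2016; HSS, Section 2). College $c$ is feasible for $i$ if $v_{ci}\ge\delta_c$, and each student takes the best of her feasible colleges and her outside option.

Let $f$ be the density of $\xi_i=(-\epsilon_i,\ \delta-\eta_i)$. Define

$$
k_c(\tau,\iota)=\mathbf 1\{\iota_c\ge0,\ \tau_c>0,\ \text{and }\tau_c>\tau_d\text{ for all }d\ne c\text{ with }\iota_d\ge0\}
$$

and $\Lambda^f_c(p)=\int k_c(p-\xi)f(\xi)\,d\xi$. The vector of conditional match probabilities is

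$$
\sigma(x,z)=\Lambda^f\big(P(x)+Q(z)\big)\in\mathbb R^C. \tag{2}
$$

The researcher knows $\sigma$ on $\mathcal X\times\mathcal Z$.

Throughout, $f$ belongs to the class $\mathcal F$ of probability densities on $\mathbb R^{2C}$ with full support and integrable first weak derivatives. We give $\mathcal F$ the norm $\|f\|_1+\|\nabla f\|_1$. The *analytic class* $\mathcal F^a$ consists of the positive smooth densities for which there are constants $M,R$ with

$$
\|\partial^\alpha f\|_1\le MR^{|\alpha|}\alpha!\quad\text{for every multi-index }\alpha .
$$

This class contains all nondegenerate normal densities and is closed under convolution with any probability measure. It therefore allows arbitrary correlated random effects plus independent normal noise of unknown variance, and it is dense in $\mathcal F$.

### 2.2 Structures and Normalization

A *structure* is a triple $(P,Q,f)$ with $Q(z_0)=0$ and $f\in\mathcal F$. When $\mathcal X$ is open, we also require $P$ to be continuously differentiable. Two structures are *observationally equivalent* if they give the same $\sigma$. They then give the same enrollments, so capacities cannot distinguish them.

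A *normalization* is a map

$$
T(\tau,\iota)=(\lambda\tau+a,\ \kappa_1\iota_1+b_1,\dots,\kappa_C\iota_C+b_C),
$$

with $\lambda,\kappa_1,\dots,\kappa_C>0$ and $a,b\in\mathbb R^C$. We say that $(\tilde P,\tilde Q,\tilde f)$ *equals $(P,Q,f)$ up to normalization* if, for some such $T$,

$$
\tilde P(x)+\tilde Q(z)=T\big(P(x)+Q(z)\big)\ \text{ for all }(x,z),\quad\text{and }\tilde f\text{ is the density of }T(\xi_i).
$$

This only changes units and moves constants between indices and shocks. It cannot be detected, since $k_c(Tp-T\xi)=k_c(p-\xi)$.

The following lemma collects the properties of (2) that we use. Define the differential operators

$$
\mathcal D=(-1)^{C+1}\prod_{c}\partial_{\tau_c}\partial_{\iota_c},\qquad \mathcal L=\mathcal D\sum_c\partial_{\tau_c}.
$$

**Lemma 2.2.** *For $f\in\mathcal F$, the map $\Lambda^f$ is continuously differentiable, with derivatives bounded by $\|\nabla f\|_1$. It is real analytic if $f\in\mathcal F^a$. Moreover:*

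*(i) $\partial\Lambda^f_c/\partial\tau_d=\partial\Lambda^f_d/\partial\tau_c$ for all $c,d$.*

*(ii) As distributions, $\mathcal D\sum_c\Lambda_c^f=f$ and $\mathcal L\Lambda^f_c=\partial_{\tau_c}f$. In particular, $\Lambda^f$ determines $f$.*

*(iii) If $\chi$ is smooth with compact support, then $\int\mathcal L\chi=0$ and $\Lambda^{\mathcal L\chi}=\nabla_\tau\chi$.*

Part (iii) says that any small, smooth, local perturbation of the form $\nabla_\tau\chi$ can be produced by perturbing a positive smooth density. We use it both to prove genericity and to construct counterexamples.

## 3 Nonparametric Identification

We first find the directions in $x$ that move only students' utilities. We then use them to recover all the primitives.

### 3.1 Identifying the Demand Directions

#### 3.1.1 A Simple Example with Two Colleges

Let $C=2$ and $x\in\mathbb R^4$, and suppose that the Jacobian $DP(x)$ is invertible. There is a direction $a_1\in\mathbb R^4$ that raises $r^1$ at unit rate and leaves $r^2,s^1,s^2$ unchanged. Define $a_2$ in the same way for $r^2$. Exclusion restrictions would tell the researcher what these directions are. Here they are unknown.

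Moving along $a_2$ takes students away from college 1. These are the students who can attend both colleges, find both acceptable, and are indifferent between them. Moving along $a_1$ takes the same marginal students away from college 2. Hence

$$
a_2\cdot\nabla_x\sigma_1(x,z)=a_1\cdot\nabla_x\sigma_2(x,z). \tag{3}
$$

Raising $s^2$ instead moves students who are at college 2's cutoff. Nothing ties their number to the number at college 1's cutoff.

The gradients in (3) are observed, and by separability $(a_1,a_2)$ does not depend on $z$. Each value of $z$ thus gives one homogeneous linear equation in eight unknowns. Seven independent equations determine $(a_1,a_2)$ up to a common factor.

#### 3.1.2 Formal Identification Results

**Assumption 3.1.** *$\mathcal X$ is a nonempty open subset of $\mathbb R^{d_x}$, and $DP(x)$ has rank $2C$ for all $x\in\mathcal X$.*

Let $\Pi(x,z)$ be the $C\times d_x$ Jacobian of $\sigma$ with respect to $x$, and define

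$$
\mathcal S(x)=\{A\in\mathbb R^{d_x\times C}:\ \Pi(x,z)A\text{ is symmetric for every }z\in\mathcal Z\}.
$$

This linear space is known from the data. Let $E$ be the $2C\times C$ matrix whose columns $e_1,\dots,e_C$ are the unit vectors of the $\tau$ coordinates. By Lemma 2.2(i), $\mathcal S(x)$ contains every $A$ for which $DP(x)A$ is a multiple of $E$. Its dimension is therefore at least $C(d_x-2C)+1$. We call $x$ *regular* if equality holds.

**Condition 3.2.** *The regular points are dense in $\mathcal X$.*

When $d_x=2C$, regularity says that the symmetry equations have a unique solution up to scale.

**Proposition 3.3.** *Under Assumptions 2.1 and 3.1, let $x$ be regular. For every observationally equivalent structure, $D\tilde P(x)=\Gamma\,DP(x)$ for an invertible matrix $\Gamma$ such that $\Gamma E$ is a multiple of $E$. Hence $\ker Ds(x)$ is identified, and the restriction of $Dr(x)$ to it is identified up to one scalar.*

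The proposition is local and needs neither large support nor analyticity. The next result gives primitive conditions for regularity.

**Proposition 3.4.** *Suppose that Assumptions 2.1 and 3.1 hold.*

*(i) If $Q(\mathcal Z)$ is dense in $\mathbb R^{2C}$, Condition 3.2 holds for every $f\in\mathcal F$.*

*(ii) Let $f\in\mathcal F^a$. Then Condition 3.2 holds as soon as one point is regular. If $z_0,\dots,z_{4C-2}$ are distinct points of $\mathcal Z$, it holds for Lebesgue-almost every value of $(Q(z_1),\dots,Q(z_{4C-2}))$.*

*(iii) Let $Q$ take at least seven distinct values. Then Condition 3.2 holds for all $f$ in a dense $G_\delta$ subset of $\mathcal F$. Moreover, there is $f_1\in\mathcal F^a$ such that, for every $f_0\in\mathcal F$, it holds for $(1-t)f_0+tf_1$ for all but countably many $t\in[0,1]$.*

In part (iii) the seven values are arbitrary. For example, $z$ can be a scalar that enters all utilities linearly, with unknown coefficients that are not all zero. The mixtures in that part stay in $\mathcal F^a$ when $f_0\in\mathcal F^a$.

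### 3.2 Identifying the Utility Functions and the Joint Distribution of Unobservables

We need $z$ to matter to every college.

**Assumption 3.5.** *For every $c$, the values $\{v^c(z):z\in\mathcal Z\}$ are not contained in a lattice $\ell\mathbb Z$. Equivalently, they generate a dense subgroup of $\mathbb R$.*

This holds if $\mathcal Z$ is connected and $v^c$ is continuous and nonconstant. It also holds if two values of $v^c$ have an irrational ratio.

**Assumption 3.6.** *One of the following holds.*

*(a) Large support: $P(\mathcal X)=\mathbb R^{2C}$, and the level sets of $P$ are connected.*

*(b) Analyticity: the true density and all competing densities belong to $\mathcal F^a$.*

Case (a) covers any diffeomorphism $P$ onto $\mathbb R^{2C}$ and any linear $P$ of rank $2C$ on $\mathbb R^{d_x}$. In case (b), $\mathcal X$ can be an arbitrarily small ball.

**Theorem 3.7.** *Suppose that the true structure $(P,Q,f)$ satisfies Assumptions 2.1, 3.1, 3.5, and 3.6 and Condition 3.2. Then every observationally equivalent structure equals it up to normalization. That is, $\{r^c,u^c,s^c,v^c\}_c$ and the joint distribution of $(\epsilon_i,\eta_i-\delta)$ are identified up to location and scale.*

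The competing structure need not satisfy the rank, non-lattice, or large-support assumptions.

The argument has three steps. First, Proposition 3.3 identifies the surfaces in covariate space on which all colleges' indices are constant. On each surface it gives the students' indices up to an origin and a unit.

Second, we move within a surface so as to make college $c$ the student's clear favorite. Her probability of matching with $c$ then tends to her probability of being admitted. This reveals $s^c$ up to an increasing transformation. Comparing two colleges shows that the unit of student utility is the same on all surfaces.

Third, one ambiguity remains, which is familiar from selection models. A function of $s^c$ might be added to $r^c$ and offset by changing the dependence between $\epsilon_{ic}$ and $\eta_{ci}$. Additivity in $z$ forces this function to have constant increments. It must also converge as admission becomes certain, so it is constant. Additivity likewise forces the transformation of $s^c$ to be affine.

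The theorem gives the joint distribution of covariates, student utilities, and college utilities measured from the cutoffs, up to units. Whether a covariate is excluded from a given utility function does not depend on the normalization, so it is identified too. As in HSS, the acceptability threshold of a college with vacancies equals its cutoff, while that of a full college is only bounded above by its cutoff.

### 3.3 Practical Issues

**Discrete Covariates.** Assumption 3.1 requires $2C$ continuous covariates. They can be dispensed with when the density is parametric, as it usually is in applications.

Call $\{f_\theta:\theta\in\Theta\}\subset\mathcal F^a$ an *analytic family* if $\Theta\subset\mathbb R^{d_\theta}$ is open and $(\theta,p)\mapsto\Lambda^{f_\theta}(p)$ is real analytic. Let $\mathcal X$ and $\mathcal Z$ be finite, with $n_x$ and $n_z$ elements. Then $P$ and $Q$ are tables of fixed effects, with one entry for each covariate value, college, and side.

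**Theorem 3.8.** *Suppose that Assumption 2.1 holds, that the density is known to lie in an analytic family, and that*

$$
n_z\ge4C-1,\qquad n_x>d_\theta+2C(n_z-1).
$$

*Fix any $\theta\in\Theta$. For almost every $Q$ and, given $Q$, almost every $P$, every structure with density in the family that is observationally equivalent to $(P,Q,f_\theta)$ equals it up to normalization.*

Centered normal densities with unrestricted positive definite covariance form an analytic family. Indeed, in $\int k_c(y)f_\theta(p-y)\,dy$ the integrand extends holomorphically in $(\theta,p)$ with a locally uniform integrable bound. Here $d_\theta=C(2C+1)$, so $n_z=4C-1$ and $n_x=10C^2$ suffice. We do not claim that these counts are minimal.

**Endogenous or Nonadditive $z$.** Much of Theorem 3.7 survives when $z$ changes the distribution of the shocks in an arbitrary way. Replace (2) by

$$
\sigma(x,z)=\Lambda^{f_z}(P(x)),\qquad f_z\in\mathcal F. \tag{4}
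$$

Now $z$ may be correlated with the shocks, or it may index years with different cutoffs and unobserved college quality. Model (2) is the case $f_z=f(\cdot+Q(z))$. In model (4), Assumption 3.6(b) refers to all the densities $f_z$.

**Proposition 3.9.** *In model (4), suppose that Assumptions 3.1 and 3.6 and Condition 3.2 hold. Every observationally equivalent $(\tilde P,\{\tilde f_z\})$ satisfies*

$$
\tilde s^c=\omega_c(s^c),\qquad \tilde r^c=\lambda r^c+g_c(s^c),
$$

*for some $\lambda>0$, increasing homeomorphisms $\omega_c$ of $\mathbb R$, and continuous functions $g_c$. Suppose also that, in both models, $\epsilon_{ic}$ and $\eta_{ci}$ are independent given $z_i=z_0$ for each $c$. Then each $g_c$ is constant, and each $\tilde f_z$ is the image of $f_z$ under the same transformation.*

So each college's ranking of the values of $x$ is identified even when $z$ is endogenous.

## 4 The Role of the Assumptions

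Let $\mathcal V=\{P(x)+Q(z):(x,z)\in\mathcal X\times\mathcal Z\}$ be the set of index values in the market.

**Proposition 4.1.** *Suppose that Assumptions 2.1 and 3.1 hold and that $f\in\mathcal F^a$. In each case below there is an observationally equivalent structure, with density in $\mathcal F$, that is not equal to the true one up to normalization.*

*(i) There is only one college.*

*(ii) $\mathcal Z$ is a single point. The alternative can be chosen with the same density.*

*(iii) Assumption 3.5 fails.*

*(iv) $\mathcal V$ is not dense in $\mathbb R^{2C}$. The alternative can be chosen with the same utility functions.*

*(v) $\mathcal V$ is bounded. The indices $(\tau,\iota)$ can then be replaced by $(\tau+B\iota,\ N\iota)$, for any $C\times C$ matrices $(B,N)$ close enough to $(0,I)$ with $B\ne0$ or $N$ not diagonal.*

Part (i) shows that competition between colleges is what tells the two sides apart. Part (ii) shows that separability cannot simply be dropped, since a model without it has only one group of covariates. Part (v) shows why Assumption 3.6 is needed. With bounded support and merely smooth densities, the colleges' indices can be confounded with one another and with the students'.

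## 5 Concluding Remarks

In the separable matching model, substitution between colleges can do the work that has been assigned to excluded variables. Under a generic and testable rank condition, together with the variation and the support or analyticity assumed in Theorem 3.7, one market identifies heterogeneous preferences on both sides.

We have not studied estimation. The demand directions involve only first derivatives of match probabilities. The remaining steps use limits or analytic continuation and may be poorly conditioned in small samples, so credible exclusions should still improve precision. We also do not know whether Condition 3.2 can be weakened by using higher derivatives, which might lower the number seven.

## Appendix

**Proof of Lemma 2.2.** Since $k_c$ is bounded, $\nabla\Lambda^f_c=k_c*\nabla f$ is continuous and bounded by $\|\nabla f\|_1$. If $f\in\mathcal F^a$, the convolution of $f$ with any indicator function has derivatives bounded by $MR^{|\alpha|}\alpha!$, so it is real analytic.

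Let $K(\tau,\iota)=\max(\{0\}\cup\{\tau_c:\iota_c\ge0\})$. This function is locally bounded and Lipschitz in $\tau$, and $\partial_{\tau_c}K=k_c$ as distributions. Hence $\partial_{\tau_d}k_c=\partial_{\tau_c}k_d$. Almost everywhere,

$$
\sum_ck_c=1-\prod_c\big(1-\mathbf 1\{\tau_c>0\}\mathbf 1\{\iota_c\ge0\}\big).
$$

Applying $\partial_{\tau_c}\partial_{\iota_c}$ to the $c$-th factor gives minus the Dirac mass in $(\tau_c,\iota_c)$. Writing $\mathbf d_0$ for the Dirac mass at the origin of $\mathbb R^{2C}$, we obtain

$$
\mathcal LK=\mathcal D\sum_ck_c=\mathbf d_0,\qquad \mathcal Lk_c=\partial_{\tau_c}\mathbf d_0 .
$$

By Fubini's theorem, these identities for the bounded functions $k_c$ may be convolved with any finite signed measure. Convolving with $f$ gives (i) and (ii). The first identity in (ii) holds in the same way for any probability measure. For (iii), $k_c*\mathcal L\chi=(\mathcal Lk_c)*\chi=\partial_{\tau_c}\chi$, and a derivative of a compactly supported smooth function integrates to zero. ∎

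**Notation.** Write $\Lambda_z=\Lambda^{f_z}$, where $f_z=f(\cdot+Q(z))$ in model (2). Let $J_z(p)$ be its $C\times2C$ Jacobian, so that $\Pi(x,z)=J_z(P(x))DP(x)$. Call $p$ *regular* if

$$
\{B\in\mathbb R^{2C\times C}:J_z(p)B\text{ is symmetric for all }z\}=\mathbb RE. \tag{5}
$$

The map $A\mapsto DP(x)A$ is onto, with kernel of dimension $C(d_x-2C)$. Hence $x$ is regular if and only if $P(x)$ is. The map $P$ is open by Assumption 3.1, so Condition 3.2 holds whenever the regular $p$ are dense in $\mathbb R^{2C}$. Tildes denote objects of a competing structure.

**Proof of Proposition 3.3.** The proof applies to model (4). Let $p=P(x)$. If $J_z(p)b=0$ for all $z$, then the matrix $(b,0,\dots,0)$ is a multiple of $E$ by (5). Since $C\ge2$, this forces $b=0$. Therefore

$$
\ker D\tilde P(x)\subset\bigcap_z\ker\Pi(x,z)=\ker DP(x).
$$

The left side has dimension at least $d_x-2C$, so equality holds. Thus $D\tilde P(x)=\Gamma DP(x)$ with $\Gamma$ invertible, and $J_z(p)=\tilde J_z(\tilde P(x))\Gamma$.

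By Lemma 2.2(i), $J_z(p)\Gamma^{-1}E=\tilde J_z(\tilde P(x))E$ is symmetric for all $z$. By (5), $\Gamma E=\lambda E$ for some $\lambda\ne0$. So $\Gamma$ is block upper triangular with upper left block $\lambda I$. It follows that $\ker D\tilde s(x)=\ker Ds(x)$, and that $D\tilde r(x)=\lambda Dr(x)$ on this kernel. ∎

**Proof of Proposition 3.4.** For $c\ne d$, define the linear functional

$$
\ell^{cd}_p(b,b')=b'\cdot\nabla\Lambda^f_c(p)-b\cdot\nabla\Lambda^f_d(p),\qquad (b,b')\in\mathbb R^{4C}.
$$

If $B$ has columns $b_1,\dots,b_C$, then $J_z(p)B$ is symmetric exactly when $\ell^{cd}_{p+Q(z)}(b_c,b_d)=0$ for all $c\neq d$. We claim that, for every $f\in\mathcal F$,

$$
\bigcap_{p\in\mathbb R^{2C}}\ker\ell^{cd}_p=\mathbb R\,(e_c,e_d). \tag{6}
$$

One inclusion is Lemma 2.2(i). For the other, suppose that $\ell^{cd}_p(b,b')=0$ for all $p$. Apply $\mathcal L$, use Lemma 2.2(ii), and take Fourier transforms:

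$$
\big[(b'\cdot\zeta)\zeta_c-(b\cdot\zeta)\zeta_d\big]\hat f(\zeta)=0 .
$$

Since $\hat f\neq0$ near the origin, the polynomial in brackets vanishes identically. So $\zeta_c$ divides $b\cdot\zeta$, which gives $b=\lambda e_c$ and then $b'=\lambda e_d$. This proves (6). Note also that if $(b_c,b_d)\in\mathbb R(e_c,e_d)$ for all pairs, then $B\in\mathbb RE$.

*Part (i).* The set $p+Q(\mathcal Z)$ is dense and $\ell_p^{cd}$ is continuous in $p$. Hence (6) implies (5) at every $p$.

*Part (ii).* A point $p$ is regular exactly when some minor of order $2C^2-1$ of the linear system in (5) is nonzero. Each minor is analytic in $p$. So one regular point implies that regular points are dense in $\mathbb R^{2C}$.

By (6), for each pair $c\ne d$ there are $4C-1$ points at which the functionals $\ell^{cd}$ are linearly independent. Hence some minor of order $4C-1$ of $(\ell^{cd}_{p+Q(z_j)})_{j=0}^{4C-2}$ is a nonzero analytic function of $(p,Q(z_1),\dots,Q(z_{4C-2}))$. The product of these minors over all pairs is nonzero almost everywhere, and where it is nonzero, $p$ is regular. By Fubini's theorem, a regular $p$ exists for almost every value of $(Q(z_1),\dots,Q(z_{4C-2}))$.

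*Part (iii).* Let $D=\operatorname{diag}(1,\dots,C)$, let $O$ be the $C\times C$ matrix of ones, and let $Y$ be any nonsymmetric $C\times C$ matrix. Consider the seven $C\times2C$ matrices

$$
(I,0),\quad(D,0),\quad(O,0),\quad(0,I),\quad(0,D),\quad(0,O),\quad(0,Y). \tag{7}
$$

Suppose that $JB$ is symmetric for each $J$ in this list, and let $B_1,B_2$ be the upper and lower blocks of $B$. The first three matrices show in turn that $B_1$ is symmetric, diagonal, and a multiple of $I$. The next three show the same for $B_2$, and the last gives $B_2=0$. So $B\in\mathbb RE$, and some minor $\Delta$ of order $2C^2-1$ of this linear system is nonzero.

Let $Q_1,\dots,Q_7$ be distinct values of $Q$. Write $\Delta(p;f)$ for the same minor formed from the Jacobians of $\Lambda^f$ at $p+Q_1,\dots,p+Q_7$. It is a homogeneous polynomial in finitely many continuous linear functionals of $f$.

The left blocks in (7) are symmetric. By cutting off a suitable quadratic polynomial near each $Q_j$, we obtain a smooth compactly supported $\chi$ such that the Jacobians of $\nabla_\tau\chi$ at $Q_1,\dots,Q_7$ are the matrices (7). By Lemma 2.2(iii), $\Delta(0;\mathcal L\chi)\ne0$.

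Let $f^*$ be the standard normal density. Then $\Delta(0;f^*+t\mathcal L\chi)$ is a polynomial in $t$ with nonzero leading coefficient. Choose a small $t$ at which it is nonzero and $f^*+t\mathcal L\chi$ is a positive density. Convolving with a normal density of sufficiently small variance gives $f_1\in\mathcal F^a$ with $\Delta(0;f_1)\ne0$. By analyticity, $\Delta(p_n;f_1)\neq0$ on some countable dense set $\{p_n\}\subset\mathbb R^{2C}$.

For any $f_0\in\mathcal F$ and any $n$, $\Delta(p_n;(1-t)f_0+tf_1)$ is a polynomial in $t$ that is nonzero at $t=1$. Outside a countable set of $t$, all the $p_n$ are therefore regular. Finally, $\bigcap_n\{f\in\mathcal F:\Delta(p_n;f)\ne0\}$ is a $G_\delta$ set, and taking $t$ small shows that it is dense. ∎

The next lemma contains the first two steps of the proof of Theorem 3.7. Let $G_{c,z}(t,j)$ be the joint distribution function of $(\xi_c,\xi_{C+c})$ under $f_z$, and let $H_{c,z}(j)=G_{c,z}(\infty,j)$. By full support, $H_{c,z}$ and $G_{c,z}(\cdot,j)$ are continuous and strictly increasing. For $\rho\in(0,1)$, define the conditional quantile $m_{c,z}(j,\rho)$ by

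$$
G_{c,z}\big(m_{c,z}(j,\rho),j\big)=\rho H_{c,z}(j).
$$

It is continuous in $j$. As $j\to\infty$, it converges to the finite $\rho$-quantile of $\xi_c$. Given a competing structure and $\lambda>0$, set

$$
\omega_{c,z}=\tilde H_{c,z}^{-1}\circ H_{c,z},\qquad g_{c,z}(j)=\tilde m_{c,z}\big(\omega_{c,z}(j),\tfrac12\big)-\lambda\, m_{c,z}\big(j,\tfrac12\big). \tag{8}
$$

Then $\omega_{c,z}$ is an increasing homeomorphism of $\mathbb R$, and $g_{c,z}$ is continuous with a finite limit at $+\infty$.

For densities in $\mathcal F^a$, the functions $G$ and $H$ are analytic, being convolutions of the density with indicators. Positivity of the density gives $\partial_tG>0$ and $H'>0$. So in case (b), the analytic implicit function theorem shows that $\omega_{c,z}$ and $g_{c,z}$ are analytic on $\mathbb R$.

**Lemma A.1.** *In model (4), suppose that Assumptions 3.1 and 3.6 and Condition 3.2 hold, and let $(\tilde P,\{\tilde f_z\})$ be observationally equivalent. There is $\lambda>0$ for which the functions in (8) do not depend on $z$. Denoting them by $\omega_c$ and $g_c$, the map*

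$$
T(\tau,\iota)=\Big(\big(\lambda\tau_c+g_c(\iota_c)\big)_c,\ \big(\omega_c(\iota_c)\big)_c\Big)
$$

*satisfies $\tilde P=T\circ P$ on $\mathcal X$, and $\Lambda_z=\tilde\Lambda_z\circ T$ on $\mathbb R^{2C}$ for every $z$.*

**Proof.** *Step 1: the form of the competing indices.* The matrix $\Gamma=D\tilde P\,DP^\top(DP\,DP^\top)^{-1}$ is continuous on $\mathcal X$. By Proposition 3.3,

$$
D\tilde P=\Gamma\,DP\quad\text{and}\quad\Gamma E\in\mathbb RE
$$

at regular points. By Condition 3.2 and continuity, these hold everywhere. In particular, $\tilde P$ is locally constant on the level sets of $P$.

In case (a), it follows that $\tilde P=\varphi\circ P$ on $\mathcal X$ for a map $\varphi$ defined on $\mathbb R^{2C}$. In case (b), fix any $x_0\in\mathcal X$. By the submersion theorem, the same factorization holds on a neighborhood of $x_0$ whose image under $P$ is an open box. In both cases $\varphi$ is continuously differentiable, because $P$ has continuously differentiable local sections. Let $\mathcal I=\prod_c\mathcal I_c$ be the range of $\iota$ in the domain of $\varphi$.

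We have $D\varphi(p)E=\lambda(p)E$ for a scalar function $\lambda$. So the last $C$ components of $\varphi$ do not depend on $\tau$. For $c\le C$, the $c$-th component depends only on $(\tau_c,\iota)$, and its derivative in $\tau_c$ is $\lambda(p)$. Taking $c=1$ and $c=2$ shows that $\lambda$ depends only on $\iota$. Thus $\varphi(\tau,\iota)=(\lambda(\iota)\tau+h(\iota),\psi(\iota))$ for some functions $h$ and $\psi$. Observational equivalence now gives

$$
\Lambda_z(\tau,\iota)=\tilde\Lambda_z\big(\lambda(\iota)\tau+h(\iota),\psi(\iota)\big),\qquad \tau\in\mathbb R^C,\ \iota\in\mathcal I,\ z\in\mathcal Z. \tag{9}
$$

In case (b), this holds at first for $\tau$ in a box. It extends to all $\tau$ because both sides are analytic in $\tau$.

*Step 2: separating the colleges.* As $\tau_1$ goes from $-\infty$ to $+\infty$, the first component of the left side of (9) goes from $0$ to $H_{1,z}(\iota_1)>0$. The first component of $\tilde\Lambda_z$ is nondecreasing in its first argument. Hence $\lambda(\iota)>0$.

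In the $c$-th component of (9), set $\tau_c=t$ and let $\tau_d\to-\infty$ for all $d\ne c$. By dominated convergence,

$$
G_{c,z}(t,\iota_c)=\tilde G_{c,z}\big(\lambda(\iota)t+h_c(\iota),\psi_c(\iota)\big). \tag{10}
$$

Letting $t\to\infty$ gives $\psi_c(\iota)=\omega_{c,z}(\iota_c)$. Setting $t=m_{c,z}(\iota_c,\rho)$ in (10) then gives

$$
\tilde m_{c,z}\big(\omega_{c,z}(\iota_c),\rho\big)=\lambda(\iota)\,m_{c,z}(\iota_c,\rho)+h_c(\iota). \tag{11}
$$

Subtract (11) at $\rho=1/4$ from (11) at $\rho=3/4$. This expresses $\lambda(\iota)$ as a ratio of positive interquartile ranges that depends only on $\iota_c$. Since this holds for both $c=1$ and $c=2$, $\lambda$ is constant on $\mathcal I$. Taking $\rho=1/2$ gives $h_c(\iota)=g_{c,z}(\iota_c)$.

*Step 3: extension.* The functions $\psi$ and $h$ do not depend on $z$, so neither do $\omega_{c,z}$ and $g_{c,z}$ on $\mathcal I_c$. In case (a), $\mathcal I_c=\mathbb R$ and the proof is complete.

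In case (b), analyticity extends this independence of $z$ to all of $\mathbb R$. It also extends (9) to $\Lambda_z=\tilde\Lambda_z\circ T$ on $\mathbb R^{2C}$. Applying Step 2 to this global identity at $\iota=0$ determines $\lambda$ from $f_{z_0}$ and $\tilde f_{z_0}$ alone. By (8), these two densities then determine $T$. So $T$ does not depend on $x_0$, and $\tilde P=T\circ P$ on all of $\mathcal X$. ∎

**Proof of Theorem 3.7.** Apply Lemma A.1 with $f_z=f(\cdot+Q(z))$ and $\tilde f_z=\tilde f(\cdot+\tilde Q(z))$. Dropping the subscript $z_0$, we have

$$
H_{c,z}(j)=H_c\big(j+v^c(z)\big),\qquad m_{c,z}(j,\rho)=m_c\big(j+v^c(z),\rho\big)-u^c(z),
$$

and likewise for the competing structure. Substitute these into (8) and use $\omega_{c,z}=\omega_c$ and $g_{c,z}=g_c$. For all $j\in\mathbb R$ and $z\in\mathcal Z$, we obtain

$$
\omega_c\big(j+v^c(z)\big)-\omega_c(j)=\tilde v^c(z), \tag{12}
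$$

$$
g_c\big(j+v^c(z)\big)-g_c(j)=\tilde u^c(z)-\lambda u^c(z). \tag{13}
$$

Let $j\to\infty$ in (13). Since $g_c$ has a finite limit, $\tilde u^c=\lambda u^c$. Every $v^c(z)$ is therefore a period of the continuous function $g_c$. By Assumption 3.5, $g_c$ is constant.

The set of $t$ for which $\omega_c(\cdot+t)-\omega_c(\cdot)$ is constant is a closed subgroup of $\mathbb R$. By (12) and Assumption 3.5, it is all of $\mathbb R$. So $\omega_c-\omega_c(0)$ is additive, continuous, and increasing. Hence $\omega_c(j)=\kappa_cj+b_c$ with $\kappa_c>0$, and (12) gives $\tilde v^c=\kappa_cv^c$.

Thus $T$ is a normalization and $\tilde P+\tilde Q=T(P+Q)$. Let $f^T$ be the density of $T(\xi_i)$. Then $\Lambda^{f^T}\circ T=\Lambda^f=\Lambda^{\tilde f}\circ T$ on $\mathbb R^{2C}$, and Lemma 2.2(ii) gives $\tilde f=f^T$. ∎

**Proof of Theorem 3.8.** We use a standard consequence of Łojasiewicz's structure theorem (Krantz and Parks, 2002, Chapter 6). The common zero set of finitely many real analytic functions on a connected analytic manifold is a countable union of connected analytic submanifolds. These have lower dimension unless all the functions vanish identically. The submanifolds can be chosen so that a given analytic map has constant rank on each: apply the statement to the locus where the rank drops, and use induction on dimension.

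By the proof of Proposition 3.4(ii), for almost every $Q$ the regular $p$ are dense in $\mathbb R^{2C}$. Assumption 3.5 also holds for almost every $Q$. Fix a $Q$ with both properties.

Let $\beta=(\tilde\theta,\tilde Q)$, which ranges over an open set of dimension $n_\beta=d_\theta+2C(n_z-1)<n_x$. Define

$$
\Phi_\beta(p)=\big(\Lambda^{f_{\tilde\theta}}(p+\tilde Q(z))\big)_{z\in\mathcal Z},
$$

and let $\Phi$ be this map at $(\theta,Q)$. Theorem 3.7 in case (b), with $P$ the identity on an open set, gives the following.

> **(R)** If $\Phi_\beta\circ\varphi=\Phi$ for a continuously differentiable $\varphi$ on a nonempty open set, then $\varphi$ is the restriction of a normalization $T$. Moreover, $T$ carries $f_\theta$ to $f_{\tilde\theta}$ and its linear part carries $Q$ to $\tilde Q$, so that $\Phi_\beta\circ T=\Phi$ everywhere.

*Step 1: the common parameters.* Consider the analytic set

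$$
\big\{(\beta,p_1,\dots,p_{n_x},\tilde p_1,\dots,\tilde p_{n_x}):\ \Phi_\beta(\tilde p_l)=\Phi(p_l)\text{ for all }l\big\}.
$$

Write it as a countable union of analytic submanifolds on each of which the projection to $\beta$ has constant rank. Let $\pi$ be the projection to $(p_1,\dots,p_{n_x})$. By Sard's theorem, almost every table $P=(p_1,\dots,p_{n_x})$ is a regular value of $\pi$ on all these submanifolds. Fix such a $P$.

An observationally equivalent structure gives a point of one of the submanifolds, say $\mathcal M$, at which $d\pi$ is onto. The kernel $V$ of $d\beta$ has codimension at most $n_\beta$ in the tangent space. So $d\pi(V)$ has codimension at most $n_\beta$ in $(\mathbb R^{2C})^{n_x}$.

It follows that $d\pi(V)$ projects onto the whole $l$-th factor for some $l$. Otherwise each factor would supply a nonzero functional vanishing on $d\pi(V)$. These $n_x>n_\beta$ functionals would be linearly independent, which is impossible.

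By constant rank, the level set of $\beta$ in $\mathcal M$ is locally a manifold with tangent space $V$. The coordinate $p_l$ is a submersion on it at our point. A local section gives a smooth map $\varphi:p_l\mapsto\tilde p_l$ on an open set, with $\beta$ fixed and $\Phi_\beta\circ\varphi=\Phi$. By (R), a normalization $T$ carries $(f_\theta,Q)$ to $(f_{\tilde\theta},\tilde Q)$. Consequently,

$$
\Phi(T^{-1}\tilde p_l)=\Phi(p_l)\quad\text{for every }l. \tag{14}
$$

*Step 2: the fixed effects.* The set $\{(p,p'):p\ne p',\ \Phi(p)=\Phi(p')\}$ is also a countable union of analytic submanifolds. Suppose that the projection to $p$ were a submersion at a point of one of them. A local section would give $\varphi$ with $\Phi\circ\varphi=\Phi$ and $\varphi(p)\ne p$. By (R), $\varphi$ would be the restriction of a normalization that preserves $f_\theta$. Such a normalization is the identity, because it is increasing in each coordinate and preserves each strictly increasing marginal distribution function. This is a contradiction.

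By Sard's theorem, $\Phi^{-1}(\Phi(p))=\{p\}$ for almost every $p$. For almost every $P$, (14) therefore gives $\tilde p_l=Tp_l$ for all $l$. ∎

**Proof of Proposition 3.9.** The first statement is Lemma A.1. Under the independence assumption, $m_{c,z_0}(j,\frac12)$ and $\tilde m_{c,z_0}(j,\frac12)$ do not depend on $j$, so $g_c$ is constant by (8). Then $k_c(Tp-T\xi)=k_c(p-\xi)$, because each $\omega_c$ is increasing. Hence the image of $f_z$ under $T$ generates the match probabilities $\Lambda_z\circ T^{-1}=\tilde\Lambda_z$. The inversion formula in Lemma 2.2(ii) holds for any probability measure, so this image has density $\tilde f_z$. ∎

**Proof of Proposition 4.1.** *(i)* With one college, $\Lambda^f$ is the joint distribution function of $\xi_i$. Exchanging the two coordinates of $P$, $Q$, and $\xi_i$ preserves $\sigma$. This is not a normalization, because $P(\mathcal X)$ is open.

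*(ii)* Choose an open subset of $P(\mathcal X)$ on which $D\Lambda^f$ has constant rank. The rank is at most $C<2C$, so there is a nonzero smooth vector field in $\ker D\Lambda^f$ with compact support in that subset. Its flow at a small positive time is a map $\varphi\ne\mathrm{id}$ with $\Lambda^f\circ\varphi=\Lambda^f$. Take $\tilde P=\varphi\circ P$ and $\tilde f=f$. The only normalization that preserves $f$ is the identity.

*(iii)* Suppose that $v^c(\mathcal Z)\subset\ell\mathbb Z$ with $\ell>0$. Let $T$ replace $\iota_c$ by $\iota_c+t\sin(2\pi\iota_c/\ell)$, for a small $t>0$, and leave the other coordinates unchanged. Then $T(p+Q(z))=T(p)+Q(z)$, and $k_d(Tp-T\xi)=k_d(p-\xi)$ for all $d$. Take $\tilde P=T\circ P$, $\tilde Q=Q$, and $\tilde f$ the density of $T(\xi_i)$. This density is in $\mathcal F$, since $T$ and its inverse have bounded first and second derivatives. The map $T$ is not affine on any open set.

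*(iv)* Take a nonzero smooth $\chi$ with compact support outside the closure of $\mathcal V$. For small $t\ne0$, $\tilde f=f+t\mathcal L\chi$ is in $\mathcal F$. By Lemma 2.2(iii), $\Lambda^{\tilde f}=\Lambda^f+t\nabla_\tau\chi$. This agrees with $\Lambda^f$ on $\mathcal V$ but not everywhere. So $\tilde f\ne f$, while the only normalization that fixes the indices is the identity.

*(v)* Let $W(\tau,\iota)=\int_0^1\tau\cdot\Lambda^f(t\tau,\iota)\,dt$. It is smooth, and $\nabla_\tau W=\Lambda^f$ by Lemma 2.2(i). Let $A(\tau,\iota)=(\tau+B\iota,N\iota)$. Take a smooth compactly supported $\chi$ equal to one on an open ball that contains $A\mathcal V$ for all $A$ near the identity. Set

$$
\tilde f=f+\mathcal L\big[\chi\cdot(W\circ A^{-1}-W)\big].
$$

As $A$ tends to the identity, the added term tends to zero uniformly on a fixed compact support. So $\tilde f\in\mathcal F$ for $A$ close enough to the identity. By Lemma 2.2(iii) and $A^{-1}E=E$, we have on the ball

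$$
\Lambda^{\tilde f}=\nabla_\tau(W\circ A^{-1})=\Lambda^f\circ A^{-1}.
$$

Hence $(AP,AQ,\tilde f)$ is observationally equivalent to $(P,Q,f)$. Since $P(\mathcal X)$ is open, the two are equal up to normalization only if $B=0$ and $N$ is diagonal. ∎

## References

Abaluck, J., and A. Adams-Prassl (2021): "What Do Consumers Consider Before They Choose? Identification from Asymmetric Demand Responses," *Quarterly Journal of Economics*, 136, 1611–1663.

Agarwal, N., and P. Somaini (2025): "Demand Analysis under Latent Choice Constraints," NBER Working Paper 29993, revised.

Allen, R. (2024): "Exogenous Consideration and Extended Random Utility," arXiv:2405.13945.

Allen, R., and J. Rehbeck (2019): "Identification with Additively Separable Heterogeneity," *Econometrica*, 87, 1021–1054.

Azevedo, E. M., and J. D. Leshno (2016): "A Supply and Demand Framework for Two-Sided Matching Markets," *Journal of Political Economy*, 124, 1235–1268.

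Berry, S. T., and P. A. Haile (2024): "Nonparametric Identification of Differentiated Products Demand Using Micro Data," *Econometrica*, 92, 1135–1162.

Dagsvik, J. K. (2000): "Aggregation in Matching Markets," *International Economic Review*, 41, 27–58.

Diamond, W., and N. Agarwal (2017): "Latent Indices in Assortative Matching Models," *Quantitative Economics*, 8, 685–728.

Fox, J. T., K. Kim, S. P. Ryan, and P. Bajari (2012): "The Random Coefficients Logit Model Is Identified," *Journal of Econometrics*, 166, 204–212.

He, Y., S. Sinha, and X. Sun (2024): "Identification and Estimation in Many-to-One Two-Sided Matching without Transfers," *Econometrica*, 92, 749–774; arXiv:2104.02009.

Krantz, S. G., and H. R. Parks (2002): *A Primer of Real Analytic Functions*, 2nd ed., Birkhäuser.

Lee, S., and A. Lewbel (2013): "Nonparametric Identification of Accelerated Failure Time Competing Risks Models," *Econometric Theory*, 29, 905–919.

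Lee, S., and B. Salanié (2018): "Identifying Effects of Multivalued Treatments," *Econometrica*, 86, 1939–1963.

McFadden, D. (1981): "Econometric Models of Probabilistic Choice," in *Structural Analysis of Discrete Data with Econometric Applications*, MIT Press.

Menzel, K. (2015): "Large Matching Markets as Two-Sided Demand Systems," *Econometrica*, 83, 897–941.

Poirier, D. J. (1980): "Partial Observability in Bivariate Probit Models," *Journal of Econometrics*, 12, 209–217.

Sontag, E. D. (2002): "For Differential Equations with $r$ Parameters, $2r+1$ Experiments Are Enough for Identification," *Journal of Nonlinear Science*, 12, 553–583.
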